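# The Sample Complexity of Finding Mechanism Shifts in Linear Causal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two datasets are linear mixtures of $d$ latent causal variables, and $s$ of the causal mechanisms differ between them. Chen et al. (2024) showed that the shifted nodes are identifiable. Their method, however, runs a full independent component analysis (ICA) on each dataset. This requires assumptions on all $d$ noise variables, and efficient methods need about $d^2$ samples. We show that finding the shifts can be much easier. If the two graphs share an unknown causal order and the shifted noises have nonzero excess kurtosis, a polynomial-time algorithm finds the shifted nodes from $\tilde O(d+\sqrt{ds^3})$ samples. The other nodes may be Gaussian, confounded or cyclic, so their representation need not be identifiable. Up to logarithms, the first term is necessary for every estimator and the second for low-degree polynomials. The causal order matters: one reversed edge raises the low-degree threshold to $d^2$, although $\tilde O(d)$ samples still suffice without a time limit. For non-Gaussianity of any order $q\ge4$, the two thresholds are $d+\sqrt{ds^{q-1}}$ and $d^{q/2}$.

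## 1 Introduction

Causal representation learning (CRL) explains observations through latent variables that cause one another. In its linear form, one observes $X=GZ$ for an unknown matrix $G$. The latent vector $Z\in\mathbb R^d$ solves structural equations $BZ=\epsilon$. Recovering $G$ and $B$ usually calls for interventions that reach every latent variable [2, 3].

Chen, Bello, Locatello, Aragam and Ravikumar [1] proposed a smaller goal: find the latent nodes whose mechanisms changed. They proved that two environments suffice, even if the change adds, removes or reverses edges. Their method estimates the unmixing matrix of each environment by ICA, aligns the rows, and compares them.

The appeal of this goal is that a small change in a large system should be cheaper to learn than the system. The ICA route does not deliver this saving, because it recovers all $d$ sources even when only one has changed. All the noises must be independent, pairwise distinct and, with one exception, non-Gaussian. Moreover, ICA with nonzero excess kurtosis needs about $d^2$ samples in the low-degree model of computation [9].

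Is finding the shifts easier than learning the representation? We show that the answer depends on whether the change respects a causal order.

**Contributions.** The table gives sample sizes per environment. It omits logarithms and assumes fixed accuracy, signal strength and tail bounds, with fourth-order non-Gaussianity. The last column consists of polynomial-time upper bounds with matching low-degree lower bounds.

| Task | No time limit | Efficient |
|---|---|---|
| ICA in each environment [9] | $d$ | $d^2$ |
| $s$ shifts, common causal order | $d$ | $d+\sqrt{ds^3}$ |
| General shifts, already with one reversed edge | $d$ | $d^2$ |

1. **Algorithm:** We estimate the shifted nodes directly. For $s\le d^{1/3}$ the sample size is nearly linear in $d$, whatever the density of the graphs or the conditioning of $G$ (Theorem 1).
2. **Identifiability:** Independence and non-Gaussianity are needed only at the shifted nodes. Under a common order, neither distinct noise laws nor a test function is needed (Corollary 1).
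3. **Lower bounds:** Both terms of the rate are matched, and one edge reversal removes the saving (Theorems 2 and 3).

## 2 Related Work

**Causal representation learning.** Linear CRL is identifiable from single-node interventions [2] and, up to a residual ambiguity, from general environments [3]. Acartürk et al. [4] give finite-sample guarantees with $\Omega(d)$ environments. Lee, Jin and Aragam [5] need only $O(\log d)$ environments, whose interventions set their targets to zero and separate all pairs of nodes. These works recover the whole model. We have two environments, and most nodes may be untouched.

**Direct estimation of mechanism shifts.** When the causal variables are observed, differences between models can be learned without learning either model [6, 7, 8]. For latent variables the closest work is [1], whose sample analysis is inherited from ICA. Contrastive ICA [11] also compares two datasets, but it models the difference as additional sources.

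**Independent component analysis.** Auddy and Yuan [9] established the first row of the table. Bi et al. [10] study Gaussian sources whose variances change under a fixed mixing matrix. There, two environments need order $d^2$ samples, while $O(\log d)$ suitable environments need $O(d\log d)$. Bardone and Goldt [12] showed that a correlated covariance spike lets gradient descent find one non-Gaussian direction from nearly linearly many samples. We use a related effect. A causal order forces such a correlation for every shifted node, and we determine its value when the covariance signal has rank of order $s$.

Several of our tools are borrowed. The cumulant estimator is Good's formula [13], and our Poincaré argument resembles that of [14]. Gram matrices of unbalanced tensor flattenings appear in [15]. Gaussian contractions conditioned on one large coordinate come from [16, 17]. Robust estimation over a net follows [9]. The Hermite calculation follows work on non-Gaussian component analysis (NGCA) [18, 19].

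## 3 Problem Setting

For $k=1,2$ we observe $n$ independent copies of
$$X^{(k)}=GZ^{(k)}\in\mathbb R^p,\qquad B^{(k)}Z^{(k)}=\epsilon^{(k)},\qquad B^{(k)}=(\Omega^{(k)})^{-1/2}(I_d-A^{(k)}).$$
Here $G$ has full column rank, $\Omega^{(k)}$ is positive diagonal, $A^{(k)}$ has zero diagonal, and $B^{(k)}$ is invertible. By restricting to the span of the data, we take $p=d$. More environments can be treated in pairs.

The *union graph* has an edge $j\to i$ if $A^{(k)}_{ij}\ne0$ for some $k$. It is acyclic exactly when the environments share a causal order.

**Assumption 1 (Structure).** The nodes split into a set $S$ of $s$ *shifted* nodes and a set $U$ of unshifted nodes.

1. The rows of $B^{(k)}$ indexed by $U$ and the joint law of $\epsilon_U^{(k)}$ do not depend on $k$. For each $i\in S$, row $i$ or the law of $\epsilon_i^{(k)}$ does.
2. The variables $\epsilon_i^{(k)}$, $i\in S$, have mean zero and variance one. They are mutually independent and independent of $\epsilon_U^{(k)}$, which is centered and has nonsingular covariance.

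Thus $\Gamma=\operatorname{Cov}(\epsilon^{(k)})$ does not depend on $k$. Put $\xi^{(k)}=\Gamma^{-1/2}\epsilon^{(k)}$ and $\Sigma_k=\operatorname{Cov}(X^{(k)})$. Fix $L\ge2$ and an integer $q\ge4$. Throughout, $c$ and $C$ denote positive constants depending only on $L$ and $q$.

**Assumption 2 (Scale and tails).** We have $L^{-2}\Sigma_1\preceq\Sigma_2\preceq L^2\Sigma_1$. Each $\xi=\xi^{(k)}$ satisfies one of the following:

- (a) its coordinates are independent, and $\|\xi_j\|_{L^\rho}\le L\rho$ for all $\rho\ge2$;
- (b) $\operatorname{Var}f(\xi)\le L^2\,\mathbb E\|\nabla f(\xi)\|^2$ for all locally Lipschitz $f$.

Case (a) is the model of [1] with sub-exponential noise. Case (b), a Poincaré inequality, allows hidden confounding among the unshifted nodes.

Let $m_i^{(k)}$ be row $i$ of $B^{(k)}G^{-1}$, so that $\epsilon_i^{(k)}=\langle m_i^{(k)},X^{(k)}\rangle$. Write $\|m\|_\Sigma^2=m^\top\Sigma m$.

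**Definition 1 (Detectable shifts).** For $i\in S$, let $\kappa_i$ be the $q$-th cumulant of $\epsilon_i^{(1)}$, and let
$$\Delta_i=\min_{l\in S,\ \pm}\ \|m_i^{(1)}\pm m_l^{(2)}\|_{\Sigma_2}.$$
Node $i$ is *detectable* if $|\kappa_i|\ge1/L$ and $\Delta_i\ge1/L$.

The minimum over $l$ excludes changes that merely relabel a noise variable. By Proposition 1 below, for a node on no cycle the condition on $\Delta_i$ is simply $\|m_i^{(1)}-m_i^{(2)}\|_{\Sigma_2}\ge1/L$.

**Definition 2 (Reports).** A list of vectors is an *$\alpha$-report* if its entries can be assigned to distinct shifted nodes so that the entry $\hat m$ assigned to $i$ satisfies $\min_\pm\|\hat m\pm m_i^{(1)}\|_{\Sigma_1}\le\alpha$. The report *covers* the nodes so assigned.

**Remark 1.** A report has no false discoveries. Latent indices are arbitrary, so we name a node by its vector $m_i^{(1)}$. This vector gives the node's noise variable. It also gives the node's effect on the observations, $\Sigma_1m_i^{(1)}=G(B^{(1)})^{-1}e_i$, which [1] uses to attach a meaning to the node.

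## 4 Estimating Latent Mechanism Shifts Directly

**Theorem 1 (Direct estimation).** Suppose Assumptions 1 and 2 hold, and let $\alpha,\delta\in(0,1/2)$. A randomized algorithm, given the data and $L,q,\alpha,\delta$, runs in time $C(np)^C$ and has the following guarantees with probability at least $1-\delta$.

(a) It returns an $\alpha$-report covering every detectable node that lies on no directed cycle of the union graph, provided that
$$n\ge C\Big(\frac d{\alpha^2}+\sqrt{d\,s^{q-1}}\Big)\log^C\frac{d}{\alpha\delta}.$$

(b) If this inequality holds with $d$ in place of $s$, a variant returns an $\alpha$-report covering every detectable node.

In particular, if the environments share an order and all shifts are detectable, part (a) returns exactly the shifted nodes. For bounded $s$, the sample size is nearly linear in $d$ for every $q$. Proofs are in Appendix B.

**Corollary 1 (Identifiability).** Consider the models satisfying Assumptions 1 and 2 for some $L$ in which every shifted node has a changed row, has non-Gaussian noise in environment 1, and lies on no cycle of the union graph. Within this class, the two observed distributions determine $\{\pm m_i^{(1)}:i\in S\}$.

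### 4.1 A causal order makes shifts visible

Write $X^{(k)}=W_k\xi^{(k)}$, where $W_k=G(B^{(k)})^{-1}\Gamma^{1/2}$, and put $R=W_1^{-1}W_2$. In the coordinates $W_1^{-1}X$, the two covariances are $I$ and $RR^\top$. The assumptions give
$$\|R\|,\|R^{-1}\|\le L,\qquad R^\top x=x\ \ \text{for }x\in\mathbb R^U,\qquad \Delta_i=\min_{l\in S,\pm}\|R^\top e_i\pm e_l\|.\tag{1}$$

**Proposition 1.** The matrix $E=RR^\top-I$ has rank at most $2s$. If $i\in S$ lies on no cycle of the union graph, then
$$\|Ee_i\|\ge\|R^\top e_i-e_i\|/L\ge\Delta_i/L,\qquad \Delta_i\ge\min\{\|R^\top e_i-e_i\|,\,1/L\}.$$

So each such detectable node has constant overlap with a subspace of dimension at most $2s$ that the covariances reveal. Other shifts cannot cancel this overlap.

It does not suffice to run ICA inside this subspace. The shifted directions may lie only partly in it, and their projected cumulants can cancel exactly. We therefore project $q-1$ modes of the cumulant tensor and leave the last one unrestricted. The resulting tensor has $O(ds^{q-1})$ entries, and we decode it from about the square root of that many samples.

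### 4.2 Finite-sample algorithm

To estimate a cumulant tensor of order $\nu$, split the observations into groups $y_0,\dots,y_{\nu-1}$ and average
$$\frac1\nu\operatorname{Re}\Big(\sum_{t=0}^{\nu-1}\omega^ty_t\Big)^{\otimes\nu},\qquad\omega=e^{2\pi\mathrm i/\nu}.\tag{2}$$

Split each dataset into eight batches. The first batches give covariance estimates $\hat\Sigma_1,\hat\Sigma_2$ by (2) with $\nu=2$. Multiply all remaining data by $\hat\Sigma_1^{-1/2}$, and put $\hat\Sigma=\hat\Sigma_1^{-1/2}\hat\Sigma_2\hat\Sigma_1^{-1/2}$. Separate batches give order-$q$ estimates $\hat{\mathcal K}_1,\dots,\hat{\mathcal K}_7$ in environment 1 and $\hat{\mathcal K}'$ in environment 2.

For a tensor $\mathcal K$, let $\mathcal K[v]$ be the matrix obtained by contracting $q-2$ modes with $v$. Let $\operatorname{sym}M=(M+M^\top)/2$ and $\eta=c\alpha$. The constants $\theta_1,\theta_2,\theta_3,C_*$ are fixed in the proof.

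**Step 1 (Covariance subspace).** Let the rows of $V\in\mathbb R^{r\times d}$ be the orthonormal eigenvectors of $\hat\Sigma-I$ whose eigenvalues exceed $1/(2L^2)$ in modulus. If $r=0$, return the empty list. For part (b), take $V=I$ instead.

**Step 2 (Subspace of squares).** Apply $V$ to the first $q-1$ modes of $\hat{\mathcal K}_t$. Flatten the result to an $r^2\times r^{q-3}d$ matrix $\hat F_t$. Let $\Pi$ project onto the eigenvectors of $\operatorname{sym}(\hat F_1\hat F_2^\top)$ with eigenvalue above $\theta_1$.

**Step 3 (Starting vectors).** Draw $\lceil(3r)^C\log(2d/\delta)\rceil$ vectors $g\sim N(0,\Pi)$. For each, reshape $\hat F_t^\top g$ to an $r\times r^{q-4}d$ matrix $\hat F_{t,g}$. Record $v=V^\top w$ for every $w$ in an orthonormal eigenbasis of $\operatorname{sym}(\hat F_{3,g}\hat F_{4,g}^\top)$.

**Step 4 (Refinement).** For each recorded $v$, take the span of the eigenvectors of $\hat{\mathcal K}_5[v]$ whose eigenvalues exceed $\theta_2$ in modulus. For each $w$ in a $\theta_2$-net of its unit sphere, record a unit eigenvector $u$ of $\hat{\mathcal K}_6[w]$ with eigenvalue of largest modulus.

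**Step 5 (Tests).** Put $\lambda=u^\top\hat{\mathcal K}_7[u]u$. Keep $u$ if both of the following hold:
$$|\lambda|\ge\tfrac1{2L}\quad\text{and}\quad\|\hat{\mathcal K}_7[u]-\lambda uu^\top\|\le C_*\eta,\tag{T1}$$
$$\tau(u):=\|\hat{\mathcal K}'[u]-\lambda\hat\Sigma uu^\top\hat\Sigma\|+|u^\top\hat\Sigma u-1|>\theta_3.\tag{T2}$$
Among kept vectors within distance $1/2$ of each other up to sign, retain one. Return the vectors $\hat\Sigma_1^{-1/2}u$.

Test (T1) checks that $u$ behaves like a source in environment 1. Test (T2) checks that it does not behave like the same source in environment 2.

## 5 Lower Bounds

In the lower bounds, $L$ is a sufficiently large constant depending on $q$. Without a time limit, neither the number of shifts nor the causal order affects the rate.

**Theorem 2 (Statistical rate).** Under Assumptions 1 and 2, $n\ge Cd\alpha^{-2}\log^C(d/\alpha\delta)$ samples suffice to produce an $\alpha$-report covering all detectable nodes with probability $1-\delta$. For $d\ge C$ and $\alpha\le c$, success with probability $2/3$ requires $n\ge cd/\alpha^2$, even with empty graphs and $s=1$.

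For laws $\mathbb P,\mathbb Q$ of the two datasets, the degree-$D$ advantage is
$$\operatorname{Adv}_D=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\operatorname{Var}_{\mathbb Q}f}},$$
where the supremum is over nonconstant polynomials. Vanishing advantage at polylogarithmic degree is standard evidence of computational hardness [20].

**Theorem 3 (Low-degree thresholds).** Let $d\to\infty$. In each case below there are a Gaussian law $\mathbb Q$ and a mixture $\mathbb P$ of models such that $\operatorname{Adv}_D\to0$. The models satisfy Assumptions 1 and 2(a), with the same smooth noise laws in both environments.

(i) *One reversed edge.* Here $s=2$, both shifted nodes are detectable, and $nD^q=o(d^{q/2})$.

(ii) *Common causal order.* Here $d^{1/(q-1)}\le s\le d/2$, three shifted nodes are detectable, and $nD^q=o(\sqrt{ds^{q-1}})$.

In both cases, suppose a method returns an $\alpha$-report covering the detectable nodes, for some $\alpha\le c$, with probability $2/3$. With $O(\log d)$ more samples and polynomial extra time, it yields a test of $\mathbb Q$ against $\mathbb P$ of level $o(1)$ and power at least $2/3-o(1)$.

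For $s<d^{1/(q-1)}$, the term $d$ dominates and Theorem 2 applies. For $s>d/2$, the rate has the same order as at $s=d/2$. So Theorem 1 is matched over the whole range of $s$.

**Remark 2.** The hardness of a reversal also follows from a reduction. In NGCA, the data are standard Gaussian apart from one independent, standardized component along an unknown direction $v$. Take $d$ even and fix an orthogonal matrix $J$ with $J^\top=-J$. Use half of the data as environment 1, and apply $(I+J)/\sqrt2$ to the other half. This produces the reversal model of Appendix B.5, with $f_1=v$, $f_2=-Jv$ and Gaussian $\epsilon_2$. A report covering node 1 contains an estimate of $v$.

## 6 Concluding Remarks

When a change respects a causal order, its latent sources can be found from far fewer samples than ICA needs, and without identifying the rest of the system. Edge reversals leave the statistical rate unchanged, but they can hide from the covariance and restore the full computational cost. It would be useful to know whether the same thresholds hold with measurement noise, or with fewer observed than latent variables.

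## Appendix A: Limitations

Theorem 3 is unconditional as a statement about polynomials. Its extension to all polynomial-time algorithms is conjectural, and low-degree predictions fail for some other problems [21].

In the hard instances the unshifted nodes are Gaussian. In Theorem 3(ii), so are $s-3$ of the shifted nodes, which the algorithm need not report. We do not prove that the term $\sqrt{ds^{q-1}}$ remains necessary when every shifted node is promised to be detectable.

The dependence on $L$ and $q$ is not optimized, and the exponent in the running time depends on them. Assumption 2 requires comparable covariances, which running ICA separately does not. We report no experiments.

## Appendix B: Detailed Proofs

We write $O(t)$ for a quantity of Euclidean or operator norm at most $Ct$. A *flattening* of a tensor is a matrix obtained by splitting its modes into two nonempty groups. We use the Weyl, Davis–Kahan and Burkholder inequalities, and the following two results.

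*Matrix Bernstein* [22]. Let $Y_t$ be $N$ i.i.d. centered $d_1\times d_2$ matrices with $\|Y_t\|\le b$ and $\|\mathbb EY_tY_t^\top\|,\|\mathbb EY_t^\top Y_t\|\le\sigma^2$. With probability at least $1-(d_1+d_2)e^{-\rho}$, their average has norm $O(\sigma\sqrt{\rho/N}+b\rho/N)$.

*Noncommutative Khintchine* [23]. For fixed matrices $M_a$, independent standard normal $\gamma_a$, and Schatten norms of order $\rho\ge2$,
$$\mathbb E\Big\|\sum\gamma_aM_a\Big\|_{S_\rho}\le C\sqrt\rho\,\max\Big\{\Big\|\big(\textstyle\sum M_aM_a^\top\big)^{1/2}\Big\|_{S_\rho},\ \Big\|\big(\sum M_a^\top M_a\big)^{1/2}\Big\|_{S_\rho}\Big\}.$$

### B.1 Proof of Proposition 1

By (1), $R-I$ has rank at most $s$. Hence $E=(R-I)R^\top+(R-I)^\top$ has rank at most $2s$.

The inverse of $B^{(k)}$ is a polynomial in $B^{(k)}$. So for $l\ne i$, its $(l,i)$ entry vanishes unless there is a directed path from $i$ to $l$. Since $i$ is on no cycle,
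$$\big(B^{(k')}(B^{(k)})^{-1}\big)_{ii}=B^{(k')}_{ii}\big((B^{(k)})^{-1}\big)_{ii}=B^{(k')}_{ii}/B^{(k)}_{ii}.$$
The second equality follows from the first with $k'=k$. Because $\Gamma e_i=e_i$, we get $R_{ii}=t$ and $(R^{-1})_{ii}=1/t$, where $t=B^{(1)}_{ii}/B^{(2)}_{ii}>0$.

Write $R^\top e_i=te_i+x$ and $R^{-1}e_i=t^{-1}e_i+y$ with $x,y\perp e_i$. These two vectors have inner product $e_i^\top RR^{-1}e_i=1$, so $x\perp y$. Therefore
$$\|R^{-1}Ee_i\|^2=(t-t^{-1})^2+\|x\|^2+\|y\|^2\ge(t-1)^2+\|x\|^2=\|R^\top e_i-e_i\|^2.$$
This gives the first claim. Also $1/t\le L$, so $R^\top e_i$ is at distance at least $1/L$ from $-e_i$ and from every $\pm e_l$ with $l\ne i$. This gives the second. ∎

### B.2 Estimating cumulants

**Lemma 1.** Let $\xi_0,\dots,\xi_{\nu-1}$ be independent copies of $\xi^{(k)}$, where $\nu\in\{2,q\}$. Let $\mathcal C$ be their order-$\nu$ cumulant tensor, and put $\zeta=\sum_t\omega^t\xi_t$. Then $\mathbb E\zeta^{\otimes m}=0$ for $1\le m<\nu$, and $\mathbb E\zeta^{\otimes\nu}=\nu\mathcal C$. For every real tensor $T$ of order $m\le\nu$ and every $\rho\ge2$,
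$$\big\|\langle T,\zeta^{\otimes m}-\mathbb E\zeta^{\otimes m}\rangle\big\|_{L^\rho}\le C\rho^{2m}\|T\|_F.\tag{3}$$
Every flattening of $\mathcal C$ has operator norm at most $C$.

*Proof.* The order-$m$ cumulant of $\zeta$ is that of $\xi^{(k)}$ times $\sum_t\omega^{tm}$. This factor is $0$ for $1\le m<\nu$ and $\nu$ for $m=\nu$. Expanding moments in cumulants gives the two expectations. For (3) we may assume that $T$ is symmetric.

Under Assumption 2(a), group the monomials by their exponents. This gives at most $C$ sums of the form
$$\sum_{j_1<\dots<j_a}T'_{j_1\dots j_a}\prod_{l=1}^a\big(\zeta_{j_l}^{m_l}-\mathbb E\zeta_{j_l}^{m_l}\big),\qquad\sum_lm_l=m,\quad\|T'\|_F\le C\|T\|_F.$$
Indeed, the subtracted means vanish whenever $a\ge2$. Grouping such a sum by its largest index gives martingale differences $Y_j$. By Burkholder and Minkowski, $\|\sum Y_j\|_{L^\rho}\le C\rho(\sum\|Y_j\|_{L^\rho}^2)^{1/2}$. The last factor of $Y_j$ is independent of the rest and has $L^\rho$ norm at most $C\rho^{m_a}$. Induction on $a$ gives the bound $C\rho^{a+m}\|T'\|_F$.

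Under Assumption 2(b), the Poincaré inequality tensorizes over the copies. Applying it to $f$ and to $|f-\mathbb Ef|^{\rho/2}$, with Hölder and Minkowski, gives
$$\|f-\mathbb Ef\|_{L^\rho}\le C\rho\Big(\sum_{t,j}\|\partial_{t,j}f\|_{L^\rho}^2\Big)^{1/2}.$$
For $f=\langle T,\zeta^{\otimes m}\rangle$ we have $\partial_{t,j}f=m\omega^t\langle T(e_j,\cdot),\zeta^{\otimes(m-1)}\rangle$. This is constant if $m=1$ and centered otherwise. Induction on $m$ proves (3).

Finally, for $1\le m<\nu$,
$$\nu\langle\mathcal C,T\otimes T'\rangle=\mathbb E\,\langle T,\zeta^{\otimes m}\rangle\langle T',\zeta^{\otimes(\nu-m)}\rangle.$$
By Cauchy–Schwarz and (3), this has modulus at most $C\|T\|_F\|T'\|_F$. ∎

**Lemma 2.** Let $\mathcal K$ be the order-$\nu$ cumulant of $M\xi^{(k)}$, where $\|M\|\le2L$. Let $\Phi$ be a fixed linear map from tensors to $d_1\times d_2$ matrices, with $\|\Phi(T)\|_F\le\sigma\|T\|_F$, $d_1\le\min(d_2,n)$ and $d_2\le d^q$. Put $F=\Phi(\mathcal K)$. Let $\hat F,\hat F'$ be the images under $\Phi$ of the estimates (2) from two independent batches. With probability at least $1-\delta'$, and with $\Lambda=C\log^C(nd/\delta')$,
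$$\|\hat F-F\|\le\Lambda\sigma\sqrt{d_2/n},\tag{4}$$
$$\|\hat F\hat F'^\top-FF^\top\|\le2\Lambda\sigma\|F\|\sqrt{d_1/n}+\Lambda^2\sigma^2\sqrt{d_1d_2}/n.\tag{5}$$

*Proof.* The error $\hat F-F$ is an average of at least $cn$ i.i.d. centered matrices $Y$. By (3), $\|\langle N,Y\rangle\|_{L^\rho}\le C\rho^{2q}\sigma\|N\|_F$ for every matrix $N$. Consequently
$$\mathbb EYY^\top\preceq C\sigma^2d_2I,\qquad\mathbb EY^\top Y\preceq C\sigma^2d_1I,\qquad\big\|\|Y\|_F\big\|_{L^\rho}\le C\rho^{2q}\sigma\sqrt{d_1d_2}=:b/e.$$
Take $\rho=C\log(nd/\delta')$ and replace $Y$ by $Y1\{\|Y\|_F\le b\}$. With probability at least $1-ne^{-\rho}$ no summand changes. The mean moves by at most $be^{-\rho/2}\le b/n$. Matrix Bernstein now gives (4), since $d_1\le n$.

For (5), write
$$\hat F\hat F'^\top-FF^\top=(\hat F-F)\hat F'^\top+F(\hat F'-F)^\top.$$
Condition on $\hat F'$ and apply (4) to $T\mapsto\Phi(T)\hat F'^\top$, which has $d_1\times d_1$ values. This bounds the first term by $\Lambda\sigma\|\hat F'\|\sqrt{d_1/n}$. Likewise the second is at most $\Lambda\sigma\|F\|\sqrt{d_1/n}$. Finally, bound $\|\hat F'\|$ by (4). ∎

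### B.3 Proof of Theorem 1 and Corollary 1

Each use of Lemma 2 below involves a map determined by earlier batches and auxiliary randomness. There are at most $(d/\delta)^C$ uses. So all the bounds hold together with probability $1-\delta/2$, with $\Lambda=C\log^C(nd/\delta)$.

We choose the thresholds first, then the constant in $\eta=c\alpha$, and last the constants in the sample size. Once $r\le\min(d,2s)$ is known, or $r=d$ in part (b), the hypothesis gives
$$n\ge C\Lambda^2\big(d/\eta^2+\sqrt{dr^{q-1}}\big)\tag{6}$$
with $C$ as large as we wish. Note that $r^2\le\sqrt{dr^{q-1}}$.

**Coordinates.** By (4), $\hat\Sigma_k=W_k(I+O(\eta))W_k^\top$. Hence $H=\hat\Sigma_1^{-1/2}W_1$ satisfies $H^\top H=I+O(\eta)$. For the analysis, rotate by the polar factor of $H$, so that $H=I+O(\eta)$. The transformed data are $H\xi^{(1)}$ and $HR\xi^{(2)}$, and $\hat\Sigma=RR^\top+O(\eta)$.

By Assumption 1, the order-$q$ cumulant of $\xi^{(k)}$ has the form
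$$\mathcal C_k=\sum_{j\in S}\kappa_j^{(k)}e_j^{\otimes q}+\mathcal C_U,\tag{7}$$
where $\kappa_j^{(1)}=\kappa_j$, and $\mathcal C_U$ is supported on $U$ and does not depend on $k$. By Lemma 1, the map $v\mapsto\mathcal C_k[v]$ is bounded by $C$ and $C$-Lipschitz in Frobenius norm on the ball of radius $2L$. So (4) gives, at each unit vector used in Steps 4 and 5,
$$\hat{\mathcal K}_t[v]=\mathcal C_1[v]+O(\eta),\qquad\hat{\mathcal K}'[v]=R\,\mathcal C_2[R^\top v]R^\top+O(\eta).\tag{8}$$

Fix a node $i$ that the theorem promises to cover.

**Step 1.** Proposition 1 and Weyl's inequality give $r\le2s$. Also
$$L^{-2}\le\|Ee_i\|\le C\|Ve_i\|+\tfrac12L^{-2}+O(\eta).$$
Hence $c\le\|VHe_i\|\le2$. In part (b) this last bound is immediate. Acyclicity is not used again. Let $b$ be the unit vector along $VHe_i$.

**Step 2.** Let $\mathcal T$ be the cumulant of $H\xi^{(1)}$ with $V$ applied to its first $q-1$ modes. All its flattenings have norm at most $C$. One of them has $r$ rows, so $\|\mathcal T\|_F^2\le Cr$. Put $y=H^{-\top}e_i$, so that $\|y\|\le2$. By (7), contracting the last mode with $y$ gives
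$$\mathcal T(\cdot,\dots,\cdot,y)=\kappa\,b^{\otimes(q-1)},\qquad|\kappa|=|\kappa_i|\,\|VHe_i\|^{q-1}\ge c.\tag{9}$$

Let $F$ be the $r^2\times r^{q-3}d$ flattening of $\mathcal T$. Then $F(b^{\otimes(q-3)}\otimes y)=\kappa b^{\otimes2}$, so $FF^\top\succeq c_1b^{\otimes2}(b^{\otimes2})^\top$ for a constant $c_1>0$. By (5) and (6),
$$\|\operatorname{sym}(\hat F_1\hat F_2^\top)-FF^\top\|\le C\Lambda r/\sqrt n+\Lambda^2\sqrt{dr^{q-1}}/n\le c_1/8.$$
Take $\theta_1=c_1/4$. Then $\operatorname{rank}\Pi\le8\operatorname{tr}(FF^\top)/c_1\le Cr$, and
$$c_1\|(I-\Pi)b^{\otimes2}\|^2\le\|(I-\Pi)FF^\top(I-\Pi)\|\le3c_1/8.$$
Thus $\|\Pi b^{\otimes2}\|^2\ge1/2$.

**Step 3.** Let $F_g$ be $F^\top g$ reshaped as in the algorithm. Let $x$ be the unit vector along $\Pi b^{\otimes2}$, and write $g=\gamma x+g'$. Here $\gamma$ is standard normal, and $g'$ is independent of $\gamma$ and orthogonal to $b^{\otimes2}$. By (9), $F_g(b^{\otimes(q-4)}\otimes y)=\kappa\langle g,b^{\otimes2}\rangle b$. Therefore
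$$F_gF_g^\top\succeq c_2\gamma^2bb^\top,\qquad F_g=\gamma F_x+F_{g'},\qquad\|F_x\|_F\le\|F\|\le C.\tag{10}$$

The matrix $F_{g'}$ is a Gaussian series $\sum_a\gamma_aF_{x_a}$ with orthonormal $x_a$. Complete the $x_a$ to a basis of $\mathbb R^{r^2}$. This shows that $\sum F_{x_a}F_{x_a}^\top$ and $\sum F_{x_a}^\top F_{x_a}$ are dominated by Gram matrices of flattenings of $\mathcal T$. Both therefore have norm at most $C$ and trace at most $Cr$. The Khintchine inequality with $\rho=2+\log r$ gives
$$\mathbb E\|F_{g'}\|\le C_0\ell,\qquad\ell=\sqrt{\log(3r)}.$$

Put $C_1=C_0\sqrt{54/c_2}$. Call $g$ *good* if
$$\|F_{g'}\|\le4C_0\ell,\qquad\|g'\|^2\le4\operatorname{rank}\Pi,\qquad C_1\ell\le\gamma\le C_1\ell+1.$$
By Markov's inequality and independence, a draw is good with probability at least $(3r)^{-C}$. So with probability $1-\delta/2$, every promised node has a good draw.

For a good $g$, we have $\|F_g\|\le C\ell$ and $\|g\|^2\le Cr$. By (10), the $(j+1)$-st singular value of $F_g$ is at most $C\gamma/\sqrt j+4C_0\ell$. This is at most $5C_0\ell$ for a constant $j=j_0$. Now apply (5) with $\sigma=\|g\|$, $d_1=r$ and $d_2=r^{q-4}d$:
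$$\|\operatorname{sym}(\hat F_{3,g}\hat F_{4,g}^\top)-F_gF_g^\top\|\le C\Lambda\ell r/\sqrt n+C\Lambda^2\sqrt{dr^{q-1}}/n\le C_0^2\ell^2.$$

Let $\Pi_g$ project onto the top $\min(j_0,r)$ eigenvectors of this estimate. Its remaining eigenvalues are at most $26C_0^2\ell^2$. By (10),
$$c_2C_1^2\ell^2\|(I-\Pi_g)b\|^2\le\|(I-\Pi_g)F_gF_g^\top(I-\Pi_g)\|\le27C_0^2\ell^2.$$
So $\|\Pi_gb\|^2\ge1/2$, and some eigenvector $w$ has $\langle w,b\rangle^2\ge1/(2j_0)$. The recorded vector $v=V^\top w$ satisfies $|\langle v,He_i\rangle|\ge c$. Since $\eta$ is small, $|v_i|\ge c$.

**Step 4.** For every recorded $v$, we have $\|\mathcal C_1[v]\|_F\le C$. By (8), the subspace in Step 4 has dimension at most $C/\theta_2^2$, so its net has constant size. The algorithm may abort if this dimension bound fails. Its running time is therefore polynomial.

For the vector $v$ just found, (7) gives $\mathcal C_1[v]e_i=\kappa_iv_i^{q-2}e_i$, with eigenvalue of modulus at least $c$. Project this identity onto the complement of the subspace and use (8). It follows that $e_i$ is within $C(\theta_2+\eta)$ of the subspace. Hence the net contains a point $w=e_i+O(\theta_2+\eta)$.

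Then $\mathcal C_1[w]=\kappa_ie_ie_i^\top+O(\theta_2+\eta)$, and $e_i$ is an exact eigenvector of $\mathcal C_1[w]$. For small $\theta_2$, its eigenvalue has modulus at least $3/(4L)$, while all others have modulus at most $1/(4L)$. By (8) and Davis–Kahan, the algorithm records $u=\pm e_i+O(\eta)$.

**Step 5.** Call the subspaces $\mathbb Re_j$, $j\in S$, and $\mathbb R^U$ the *blocks*. By (7), every matrix $\mathcal C_k[v]$ is block diagonal. We use the following fact.

> (∗) Let $N$ be symmetric and block diagonal, and let $|\lambda|\ge1/(2L)$. Suppose $\|N-\lambda xx^\top\|\le t$ and $|\|x\|^2-1|\le t$, with $t\le c$. Then $x$ is within $Ct$ of a unit vector in one block.

Indeed, $N$ has a simple eigenvalue near $\lambda\|x\|^2$. Its eigenvector must lie in one block, and Davis–Kahan applies.

For a candidate $u$, put $z=R^\top u$. By (8),
$$\tau(u)=\|R(\mathcal C_2[z]-\lambda zz^\top)R^\top\|+|\|z\|^2-1|+O(\eta).\tag{11}$$

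*The promised nodes are kept.* Let $u=\pm e_i+O(\eta)$. It passes (T1) for a suitable $C_*$. Suppose it fails (T2). By (11) and (∗), $R^\top e_i$ is within $C(\theta_3+\eta)$ of a unit vector $x$ in one block. If $x=\pm e_l$ with $l\in S$, this distance is at least $\Delta_i\ge1/L$. If $x\in\mathbb R^U$, then by (1) it equals $\|R^\top(e_i-x)\|\ge1/L$. For small $\theta_3$, both cases are contradictions.

*Only shifted nodes are kept.* Let $u$ be any candidate passing (T1). By (8) and (∗), $u=x+O(\eta)$ for a unit vector $x$ in one block. Suppose $x\in\mathbb R^U$. Then $z=x+O(\eta)$ by (1), and $\mathcal C_2[x]=\mathcal C_1[x]=\lambda xx^\top+O(\eta)$ by (7). So (11) gives $\tau(u)=O(\eta)<\theta_3$, and $u$ is rejected.

Every kept vector is thus $\pm e_j+O(\eta)$ for some $j\in S$, and the last operation leaves one vector for each such $j$. Finally,
$$\min_\pm\|\hat\Sigma_1^{-1/2}u\pm m_j^{(1)}\|_{\Sigma_1}=\min_\pm\|H^\top u\pm e_j\|\le C\eta\le\alpha.$$
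This proves Theorem 1. ∎

*Proof of Corollary 1.* Each shifted noise has a finite exponential moment. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is Gaussian. So each shifted noise has a nonzero cumulant of some order at least four. Also $\Delta_i>0$ by Proposition 1.

Given two models in the class with the same observed laws, choose $L$ large enough for both. Run the algorithm for the finitely many orders involved and merge duplicates. For small $\alpha,\delta$ and large $n$, the output is with positive probability an $\alpha$-report covering all shifted nodes of both models. Let $\alpha\to0$. ∎

### B.4 Proof of Theorem 2

*Upper bound.* Transform the data as before. Fix a $1/(2q)$-net of the unit sphere, of size at most $C^d$. For $x$ in the net, the inner product of (2) with $x^{\otimes q}$ has variance at most $C$, by Lemma 1. Median-of-means therefore estimates all these directional cumulants, in both environments, within $C\sqrt{(d+\log(1/\delta))/n}\le\eta$.

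Choose symmetric tensors that fit the estimates within $\eta$. The true tensors show that this is possible. The norm of a symmetric multilinear form is attained on the diagonal, so it is at most twice its maximum over the net. Thus (8) holds for all unit vectors at once. Apply Step 5 to an $\eta$-net of the sphere. The analysis of that step gives the claim.

*A family of noise laws.* Let $\varphi$ be the standard normal density and $\mathrm{He}_m$ the monic Hermite polynomials. By linear independence, there is a smooth, compactly supported $\chi$ with $\int\chi\,\mathrm{He}_m\,\varphi=1\{m=q\}$ for $0\le m\le2q$. For $|t|\,\|\chi\|_\infty\le1/2$, let $\mu_t$ have density $(1+t\chi)\varphi$. Then, as $\theta\to0$,
$$\mathbb E_{\mu_t}e^{\theta\epsilon-\theta^2/2}=1+t\theta^q/q!+O(|\theta|^{2q+1}).\tag{12}$$
So $\mu_t$ has mean zero, variance one and $q$-th cumulant $t$.

*Lower bound.* Take $B^{(1)}=I$ and $B^{(2)}=\operatorname{diag}(1/2,1,\dots,1)$. Let $\epsilon_1\sim\mu_t$ for a fixed $t\ne0$, and let the other noises be Gaussian. Let $G$ be orthogonal with first column $v$. Node 1 is detectable, so a successful report is a single vector within $\alpha$ of $\pm v$.

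The log-density in environment $k$ is $-\|x\|^2/2+\psi_k(\langle v,x\rangle)$, where $\psi_k''$ is bounded. For another unit vector $v'$, expand $\psi_k(\langle v',x\rangle)$ around $\langle v,x\rangle$. The part of $x$ orthogonal to $v$ is centered and independent of $\langle v,x\rangle$, and $1-\langle v,v'\rangle=\|v-v'\|^2/2$. So the Kullback–Leibler divergence per sample is at most $C\|v-v'\|^2$.

A spherical cap of radius $C\alpha$ contains $2^{d-1}$ points at mutual distance at least $3\alpha$. A successful report identifies the true point among them. Fano's inequality gives $n\alpha^2\ge cd$. ∎

### B.5 Proof of Theorem 3

**A common calculation.** Fix $a\in\{2,3\}$ disjoint sets of coordinates, of sizes $N_1,\dots,N_a\ge D$. Let $f_j$ have independent uniform entries $\pm N_j^{-1/2}$ on the $j$-th set and zeros elsewhere. Put $F=[f_1,\dots,f_a]$.

In both constructions, $\Sigma_1=I$ and $\Sigma_2$ does not depend on $F$. Let $\mathbb Q$ be the law of independent centered Gaussian samples with these covariances. Whitening each environment preserves polynomial degree. After whitening, a sample from environment $k$ under $\mathbb P$ will be
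$$FO_k(\epsilon_1,\dots,\epsilon_a)^\top+N(0,I-FF^\top),\tag{13}$$
with fixed orthogonal matrices $O_k$ and independent $\epsilon_j\sim\mu_{t_j}$.

Given $F$, the likelihood ratio of this sample is a bounded function of $F^\top x$. Expand it as $\sum_\beta c_{k,\beta}h_\beta(F^\top x)$ in orthonormal Hermite products. Then $c_{k,0}=1$ and $\sum_\beta c_{k,\beta}^2\le C$. By (12),
$$\sum_\beta c_{k,\beta}\frac{\theta^\beta}{\sqrt{\beta!}}=1+\frac1{q!}\sum_jt_j(O_k^\top\theta)_j^q+O(\|\theta\|^{2q}).\tag{14}$$
So a nonzero coefficient with $\beta\ne0$ has $|\beta|=q$ or $|\beta|\ge2q$.

Let $F'$ be an independent copy of $F$, and put $o_j=\langle f_j,f_j'\rangle$. Since the coordinate sets are disjoint,
$$\mathbb E_{\mathbb Q}\,h_\beta(F^\top x)h_{\beta'}(F'^\top x)=1\{\beta=\beta'\}\prod_jo_j^{\beta_j}.$$
The $o_j$ are independent, and $0\le\mathbb Eo_j^m\le(D/N_j)^{m/2}$ for $m\le D$.

The quantity $1+\operatorname{Adv}_D^2$ is the squared $L^2(\mathbb Q)$ norm of the projection of $d\mathbb P/d\mathbb Q$ onto degrees at most $D$. Index the samples by $l$, with environments $k(l)$. Then
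$$1+\operatorname{Adv}_D^2=\sum_{|\beta^1|+\dots+|\beta^{2n}|\le D}\ \prod_lc_{k(l),\beta^l}^2\ \prod_j\mathbb E\,o_j^{\sum_l\beta^l_j}\le(1+C\upsilon)^{2n},$$
where
$$\upsilon=\max_{k,\ \beta\ne0,\ c_{k,\beta}\ne0}\ \prod_j(D/N_j)^{\beta_j/2}.$$
It remains to construct the models and show that $n\upsilon\to0$.

**(i) One reversed edge.** Take $a=2$, $N_1=N_2=\lfloor d/2\rfloor$, and fixed nonzero $t_1,t_2$. On the first two nodes set
$$B^{(1)}=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad B^{(2)}=\frac1{\sqrt2}\begin{pmatrix}2&-1\\0&1\end{pmatrix},\qquad\text{so that}\quad R=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$
The remaining nodes are isolated and standard Gaussian. The edge $1\to2$ is reversed, and $\Delta_1=\Delta_2=\sqrt{2-\sqrt2}$.

Choose $G$ so that $G(B^{(1)})^{-1}$ is orthogonal with first columns $f_1,f_2$. Then $\Sigma_1=\Sigma_2=I$, and (13) holds with $O_1=I$ and $O_2=R$. The hypothesis forces $D=o(d)$. Hence $\upsilon\le C(D/d)^{q/2}$, and $n\upsilon\to0$.

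**(ii) Common causal order.** Take $a=3$, $N_1=s-2$ and $N_2=N_3=\lfloor(d-s+2)/2\rfloor\ge d/4$. Put $u=(1,1,1)^\top/\sqrt3$ and
$$R_*=\begin{pmatrix}\sqrt2&0&0\\1/\sqrt2&\sqrt{3/2}&0\\1/\sqrt2&1/\sqrt6&2/\sqrt3\end{pmatrix},\qquad\text{so that}\quad R_*R_*^\top=I+3uu^\top.$$
Set $B^{(1)}=I$ and $B^{(2)}=R_*^{-1}\oplus\frac12I_{s-3}\oplus I_{d-s}$. All noises beyond the first three are Gaussian. Both matrices are lower triangular, and exactly $s$ nodes shift. The rows of $R_*$ have norm $\sqrt2$, so $\Delta_i\ge\sqrt2-1$ for $i\le3$.

Let $O_1$ be orthogonal with first row $u^\top$. Let $G$ be orthogonal with first three columns $FO_1$. Choose its next $s-3$ columns to complete $f_1$ to a basis of the first coordinate set. Then $\Sigma_2$ is diagonal, with entries $4$ on that set and $1$ elsewhere. Equation (13) holds with $O_2=O_1(I+3uu^\top)^{-1/2}R_*$, whose first row is
$$\tfrac12u^\top R_*=\tfrac13(\sqrt6,\sqrt2,1).$$

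Let $(t_1,t_2,t_3)$ be a small fixed nonzero multiple of
$$\big(2^{q/2}-1,\ \ 1-6^{q/2},\ \ 6^{q/2}-2^{q/2}\big).$$
All entries are nonzero, so the three nodes are detectable. Moreover,
$$t_1+t_2+t_3=0,\qquad6^{q/2}t_1+2^{q/2}t_2+t_3=0.$$
By (14), $c_{k,(q,0,0)}=0$ in both environments. In other words, the $q$-th cumulants cancel on the whole subspace that the covariances reveal.

Since $d\le s^{q-1}$, the hypothesis forces $D=o(s)$, so $D\le\min_jN_j$ eventually. A surviving index with $|\beta|=q$ has $\beta_2+\beta_3\ge1$ and contributes at most $CD^{q/2}/\sqrt{ds^{q-1}}$. An index with $|\beta|\ge2q$ contributes at most $C(D/s)^q\le CD^q/\sqrt{ds^{q-1}}$. Hence $n\upsilon\to0$.

**From reports to tests.** Run the method, keep at most $d$ nonzero outputs, and normalize them. Estimate the $q$-th cumulant of $X^{(1)}$ along each by median-of-means. With $C\log d$ fresh samples, all errors are below $1/(8L)$ with probability $1-o(1)$.

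Under $\mathbb Q$, all these cumulants vanish. Under $\mathbb P$, a successful report contains a direction whose cumulant has modulus at least $1/L-C\alpha\ge3/(4L)$. Reject $\mathbb Q$ if some estimate exceeds $1/(2L)$ in modulus. ∎
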